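# Structural controllability of the controllability Lyapunov equation: graph criteria and equivalence with symbolic determinant testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse node scheduling treats the controllability Gramian as the state of a Lyapunov differential equation and the schedule as its input. We ask which networks make this equation controllable, so that the attainable Gramians have nonempty interior. Networks are directed, with independent generic weights. If disjoint cycles cover the nodes and every strong component has odd period, the equation is controllable exactly when every two nodes are reached from a common input. For arbitrary graphs we solve the single-input case and find the least number of inputs when the input matrix is unrestricted. The general problem is polynomial-time equivalent to symbolic determinant identity testing, and it remains so if only one of the two graph assumptions is kept. An efficiently checkable analogue of Lin's theorem for all networks would therefore imply circuit lower bounds.

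**Keywords:** node scheduling, controllability Gramian, structural controllability, polynomial identity testing

## 1. Introduction

When only a few inputs of a network may act at a time, the choice of when to use each of them shapes the controllability Gramian, and with it the energy needed to reach every target. Ikeda and Kashima (2018) and Olshevsky (2019) studied the schedules that maximize the trace of the Gramian. Ohtsuka et al. (2022) handled general smooth metrics by regarding the Lyapunov differential equation as a control system driven by the schedule. They proved that a relaxation is exact provided that certain switching functions, defined from the unknown optimum, are not constant.

Their viewpoint raises a question that comes before optimization: *is this control system controllable, and can we tell from the graph?* If it is not, the Gramian obeys a linear identity that no schedule can break.

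For the state equation, the answer is the theorem of Lin (1974) and Shields and Pearson (1976). Generic controllability is decided by reachability and a matching, and the least number of inputs follows from a maximum matching (Liu et al., 2011). Corfmat and Morse (1976) allowed parameters that enter through rank-one matrices. These results do not cover the Lyapunov equation, in which each edge weight is repeated in many rows and columns.

Related systems have been studied for fixed weights. They include the moment systems of ensemble observability (Zeng et al., 2016) and Cartesian products of networks (Chapman et al., 2014), where coincidences among sums of eigenvalues are an obstacle. Varando and Hansen (2020) related the zeros of a stationary Lyapunov solution to common ancestors in the graph. Sabbagh and Georgiou (2026) steered the Lyapunov equation through its drift matrix, which is a different input. To our knowledge, the structural question for scheduling has not been considered.

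We first classify, for every directed graph, the coincidences between pairwise sums of eigenvalues that persist for generic weights. This gives the following results.

- If disjoint cycles cover the nodes and all periods are odd, the only linear identities are the zeros forced by reachability (Theorem 1). This includes all networks with a self-loop at every node. We also identify the graphs on which the hypothesis of Ohtsuka et al. holds generically for every nonzero gradient (Corollary 1).
- For every graph, we determine the least number of unrestricted inputs and decide the single-input case (Theorem 2).
- A strongly connected graph covered by disjoint cycles needs one control node if its period is odd, and exactly half of its nodes if its period is even (Theorem 3).
- The general problem is equivalent to symbolic determinant identity testing, even for strongly connected aperiodic graphs with an input at every node, and even for Hamiltonian graphs (Theorem 4).

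Section 2 recalls the scheduling model. Section 3 formulates the structural problem and proves the criteria and the equivalence. Section 4 lists what remains open.

### Notation

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $N=n(n+1)/2$ for their dimension, and $e_i$ for coordinate vectors. For $w,w'\in\mathbb C^n$ we put $w\odot w'=ww'^\top+w'w^\top$, without conjugation. The field of algebraic numbers is $\mathbb K$, and $\omega=e^{\mathrm i\pi/3}$. Cycles are directed and simple, self-loops count as cycles, and disjoint means node-disjoint.

## 2. Preliminary

Let $A\in\mathbb R^{n\times n}$ and $B=[b_1,\dots,b_p]\in\mathbb R^{n\times p}$. The scheduled system is
$$\dot x(t)=Ax(t)+B\,\mathrm{diag}(v(t))\,u(t),\qquad t\in[0,T].$$
Fix $T>0$, $\alpha_j>0$ and $\beta\ge1$. A measurable schedule $v:[0,T]\to\{0,1\}^p$ is feasible if each input $j$ is active for a total time of at most $\alpha_j$, and at most $\beta$ inputs are active at any time. Its Gramian is $G_c(T)$, where
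$$\dot G_c=\mathcal L(G_c)+\sum_{j=1}^p v_j\,b_jb_j^\top,\qquad G_c(0)=0,\qquad \mathcal L(X)=AX+XA^\top. \tag{1}$$
Let $\mathcal G$ be the set of Gramians of feasible schedules, and let
$$\mathcal W=\mathrm{span}\{\mathcal L^k(b_jb_j^\top):0\le k<N,\ 1\le j\le p\}.$$
We call $(A,B)$ *Gramian controllable* if $\mathcal W=\mathbb S^n$. Rescaling the columns of $B$ by nonzero factors does not affect this property.

**Lemma 1.** *The set $\mathcal G$ lies in $\mathcal W$ and has nonempty interior relative to $\mathcal W$.*

*Proof.* Put $X_j(t)=e^{(T-t)\mathcal L}(b_jb_j^\top)$, so that $G_c(T)=\sum_j\int_0^Tv_jX_j\,dt$. By analyticity and the Cayley–Hamilton theorem, the matrices $X_j(t)$ with $0<t<T$ span $\mathcal W$. Hence $\mathcal G\subset\mathcal W$.

Choose a basis $X_{j_i}(t_i)$ of $\mathcal W$. By continuity we may take the $t_i$ distinct. Activating input $j_i$ on $[t_i,t_i+h_i]$ is feasible for small $h_i>0$. The map $h\mapsto\sum_i\int_{t_i}^{t_i+h_i}X_{j_i}\,dt$ is a local diffeomorphism into $\mathcal W$ at $h=0$, so it sends these $h$ onto an open set. ∎

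The adjoint of $\mathcal L$ is $\mathcal L^*(P)=A^\top P+PA$. Let $E_\sigma$ be its eigenspace for $\sigma\in\mathbb C$ in the complex symmetric matrices. By the Popov–Belevitch–Hautus test for (1), Gramian controllability is equivalent to the following condition holding for every $\sigma$:
$$P\in E_\sigma,\quad b_j^\top Pb_j=0\ \text{ for all }j\quad\Longrightarrow\quad P=0. \tag{2}$$
The real elements of $E_0$ are the quadratic forms conserved by $\dot x=Ax$.

## 3. Proposed criteria

### 3.1 Problem formulation and genericity

A *pattern* declares each entry of $A$ and $B$ to be zero or free. A *realization* assigns real values to the free entries. The graph has nodes $1,\dots,n$, and an edge $k\to i$ whenever $A_{ik}$ is free. Input $j$ *reaches* node $i$ if a path, possibly of length zero, leads to $i$ from some $k$ with $B_{kj}$ free. A *control node* is an input with exactly one free entry.

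**Problem 1 (Main problem).** Given a pattern, decide whether it is *structurally Gramian controllable*, that is, whether some realization is Gramian controllable.

A realization is *generic* if its free entries are algebraically independent over $\mathbb Q$, and hence over $\mathbb K$. Almost all realizations are generic. A matrix of integer polynomials in the free entries has its largest rank at every generic realization. So Problem 1 can be decided at any one of them.

A *cyclic component* $C$ is a strongly connected component that contains a cycle. Its *period* $d_C$ is the greatest common divisor of its cycle lengths. Let $r_C$ be the largest number of its nodes that disjoint cycles can cover. Let $n_{\rm odd}$ and $n_{\rm even}$ be the sums of $r_C$ over the components of odd and even period. Two assumptions will be used, only where stated:

- **(A1)** Some family of disjoint cycles covers all nodes.
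- **(A2)** Every cyclic component has odd period.

We will compare Problem 1 with the following form of the problem of Edmonds (1967).

**Problem 2 (Symbolic determinant identity testing).** Given a square matrix $M$ whose entries are zeros and indeterminates, with repetitions allowed, decide whether $\det M$ is a nonzero polynomial.

**Remark 1.** A standard construction, in the spirit of Valiant (1979), brings other problems into this form. Suppose that $m$ linear forms in $m$ unknowns are computed by a list of additions, sign changes and multiplications by indeterminates. Each operation can be simulated by a bounded number of new unknowns $y'$, each defined by one of the equations
$$y'+y_k=0,\qquad y'+y_k+y_l=0\ \ (k\ne l),\qquad y'+xy_k=0.$$
Append $m$ equations that set the results to zero. The resulting square system is nonsingular exactly when the forms are independent. Replacing each coefficient $1$ by one new indeterminate homogenizes the determinant and gives an instance of Problem 2. Integers can be produced by repeated doubling, so Problem 2 is equivalent to the usual version with integer affine entries.

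### 3.2 Resonance and graph criteria

We prepare three lemmas. The facts in the first are classical in structural control (see Shields and Pearson, 1976; Hosoe and Matsumoto, 1979). We include a proof in the form that we need. Let $a$ denote the free entries of $A$, and let $\Lambda_C$ be the set of nonzero eigenvalues of the principal submatrix $A_C$.

**Lemma 2.** *Let $(A,B)$ be generic and let $C$ be a cyclic component.*

1. *The set $\Lambda_C$ has $r_C$ elements and is invariant under multiplication by $d_C$-th roots of unity. Its elements are simple eigenvalues of $A$ and are conjugate over $\mathbb K(a)$.*
2. *Let $w_\lambda$ be an eigenvector of $A^\top$ for $\lambda\in\Lambda_C$. Then $w_\lambda^\top b_j\ne0$ if and only if input $j$ reaches $C$.*

*Proof.* (1) The monomials of $\chi_C=\det(I-zA_C)$ correspond to the families of disjoint cycles in $C$. So $\chi_C$ has degree $r_C$ in $z$ and is a polynomial in $z^{d_C}$.

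Suppose that $\chi_C=\chi_1\chi_2$ in $\mathbb K[a,z]$. Since $\chi_C=1$ at $a=0$, we may normalize both factors to equal $1$ there. Each edge variable of $C$ has degree one in $\chi_C$, so it occurs in exactly one factor. Keep only the variables of a cycle $\gamma$ of length $\ell$, and set the others to zero. Then $\chi_C$ becomes the irreducible polynomial $1-z^\ell a_\gamma$, where $a_\gamma$ is the product of these variables. Thus one factor becomes $1-z^\ell a_\gamma$ and contains all edges of $\gamma$.

If both factors contained edges, connectivity would give a node lying on a cycle $\gamma$ of one factor and on a cycle $\gamma'$ of the other. Keeping only these two cycles, we would find $a_\gamma a_{\gamma'}$ in $\chi_C$. This monomial uses two entries from one column, which is impossible. So one factor is $1$.

By Gauss's lemma, $\chi_C$ is irreducible over $\mathbb K(a)$, and its roots are simple and conjugate. Different components give nonproportional irreducible polynomials, which have no common root. Since $A$ is block triangular with respect to its components, (1) follows.

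(2) Write $w=w_\lambda$. We first show that $w_i=0$ implies $w_k=0$ for every edge $i\to k$. Let $A'$ be obtained by deleting node $i$. If $w_i=0$, the rest of $w$ is an eigenvector of $A'^\top$ for $\lambda$. This eigenvalue is simple, by (1) applied to $A'$. So we can scale $w$ to be algebraic over the field generated by the entries of $A'$. The free entries of column $i$ are algebraically independent over that field. Hence the equation $\sum_{k\ne i}w_kA_{ki}=0$ forces $w_k=0$ whenever $A_{ki}$ is free.

Similarly, $w^\top b_j=0$ holds exactly when $w$ vanishes on the support of $b_j$. By the previous paragraph, this holds exactly when $w$ vanishes on the set $R$ of nodes reached by input $j$.

No edge leaves $R$. If $w|_R\neq0$, it is an eigenvector of $A_R^\top$ for $\lambda$, and so $C\subset R$. If $w|_R=0$, then $\lambda$ is an eigenvalue of the complementary block, and so $C\not\subset R$. ∎

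Let $\Lambda=\bigcup_C\Lambda_C$ be the set of nonzero eigenvalues of $A$. By Lemma 2, a generic $A$ is nonsingular exactly when (A1) holds. The next lemma shows that every generic coincidence of pairwise sums comes from $1+(-1)=0$ or from $\omega+\bar\omega=1$.

**Lemma 3 (Resonance).** *Let $A$ be generic. Suppose that $\lambda_1,\dots,\lambda_4\in\Lambda\cup\{0\}$ satisfy $\lambda_1+\lambda_2=\lambda_3+\lambda_4$, and that the unordered pairs $\{\lambda_1,\lambda_2\}$ and $\{\lambda_3,\lambda_4\}$ differ. Then one of the following holds.*

1. *Both sums are zero, and each nonzero $\lambda_i$ belongs to a component of even period.*
2. *The pairs are $\{\lambda,0\}$ and $\{\omega\lambda,\bar\omega\lambda\}$, where $\lambda\in\Lambda_C$ and $6\mid d_C$.*

*Proof.* The pairs have no common element. Take any nonzero one of the four numbers, say $\lambda_1\in\Lambda_C$. Choose a cycle $\gamma$ in $C$ whose length $\ell$ satisfies
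$$2\mid\ell\ \Rightarrow\ 2\mid d_C,\qquad 6\mid\ell\ \Rightarrow\ 6\mid d_C. \tag{3}$$
If $d_C$ is odd, take an odd cycle. If $d_C$ is even and not divisible by $3$, take a cycle with $3\nmid\ell$. Otherwise take any cycle.

Send the edge variables of $\gamma$ to $1$ and all other variables to $0$. The ring $\mathcal O=\mathbb K[a][\Lambda]$ is integral over $\mathbb K[a]$, and $\mathbb K$ is algebraically closed. So this substitution extends to a $\mathbb K$-algebra homomorphism $\varphi:\mathcal O\to\mathbb K$.

The characteristic polynomials of $A$ and of $A_C$ both become $s^\ell-1$ times a power of $s$. Hence $\varphi$ maps $\ell$ elements of $\Lambda_C$ bijectively to the $\ell$-th roots of unity, and maps all other eigenvalues to zero. In particular,
$$\lambda,\mu\in\Lambda,\quad\varphi(\lambda)=\varphi(\mu)\ne0\quad\Longrightarrow\quad\lambda=\mu\in\Lambda_C. \tag{4}$$
Galois automorphisms over $\mathbb K(a)$ preserve $\mathcal O$ and act transitively on $\Lambda_C$. Composing $\varphi$ with one of them, we may assume that $\varphi(\lambda_1)\ne0$.

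Put $\zeta_i=\varphi(\lambda_i)$. Then $\zeta_1+\zeta_2=\zeta_3+\zeta_4$, and by (4) no nonzero term appears on both sides.

Suppose that this sum is zero. Then $\zeta_2=-\zeta_1$, so $\ell$ is even, and $d_C$ is even by (3). Thus $-\lambda_1\in\Lambda_C$, and (4) gives $\lambda_2=-\lambda_1$.

Suppose that the sum is nonzero. A nonzero complex number is a sum of two numbers of modulus one in at most one way, up to order. So the four terms cannot all be nonzero. Nor can each side have exactly one nonzero term. After renaming, we therefore have $\zeta_4=0$ and $\zeta_1+\zeta_2=\zeta_3$, with these three terms of modulus one. This forces $\{\zeta_1,\zeta_2\}=\{\omega\zeta_3,\bar\omega\zeta_3\}$. Hence $6\mid\ell$, and $6\mid d_C$ by (3). Now $\omega\lambda_3,\bar\omega\lambda_3\in\Lambda_C$, and (4) identifies them with $\lambda_1,\lambda_2$. It follows that $\lambda_4=0$, which is case 2.

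If case 2 does not hold, the first alternative applies to each nonzero $\lambda_i$. This is case 1. ∎

Let $k_1\ge\dots\ge k_\nu$ be the sizes of the Jordan blocks of a generic $A$ at zero, with $\nu=0$ allowed. They are determined by the graph. Indeed, Poljak (1989) proved that the generic rank of $A^l$ is the largest number of walks of length $l$ no two of which occupy the same node at the same step. Define
$$\kappa=\frac{n_{\rm even}}2+\sum_{i=1}^{\nu}\left(\left\lceil\frac{k_i}2\right\rceil+(i-1)k_i\right). \tag{5}$$

**Lemma 4.** *Let $A$ be generic, and let $U$ be the generalized kernel of $A^\top$.*

1. *For an eigenvalue $\sigma\ne0$ of $\mathcal L^*$, the space $E_\sigma$ is one of*
$$\mathbb C\,w_\lambda\odot w_\mu\ \ (\lambda,\mu\in\Lambda),\qquad w_\sigma\odot\ker A^\top,\qquad (w_\sigma\odot\ker A^\top)\oplus\mathbb C\,w_{\omega\sigma}\odot w_{\bar\omega\sigma}.$$
*The last two forms occur only if $A$ is singular, and the last only if some period is divisible by $6$.*
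2. *The space $E_0$ is the direct sum of the kernel of $\mathcal L^*$ on $\mathrm{span}(U\odot U)$ and of the lines $\mathbb C\,w_\lambda\odot w_{-\lambda}$, one for each pair $\pm\lambda$ from a component of even period.*
3. *We have $\dim E_0=\kappa$, and $\dim E_\sigma\le\max\{1,\kappa\}$ for every $\sigma$.*

*Proof.* We have $\mathcal L^*(w\odot w')=(A^\top w)\odot w'+w\odot(A^\top w')$. So the symmetric matrices split into the invariant subspaces
$$\mathrm{span}(U\odot U),\qquad w_\lambda\odot U,\qquad \mathbb C\,w_\lambda\odot w_\mu\qquad(\lambda,\mu\in\Lambda).$$
Their only eigenvalues are $0$, $\lambda$ and $\lambda+\mu$, respectively. Lemma 3 lists all coincidences among these numbers, which gives (1) and (2).

On $\mathrm{span}(U\odot U)$, use a Jordan basis. Two different blocks $i'<i$ give a Sylvester equation whose solution space has dimension $\min(k_{i'},k_i)=k_i$. For a single block of size $k$, the solutions have a basis of $k$ matrices. Each is supported on one antidiagonal, with alternating signs, and these antidiagonals have lengths $1,\dots,k$. Those of odd length are symmetric and the others are skew-symmetric, so the block contributes $\lceil k/2\rceil$. This proves $\dim E_0=\kappa$.

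Finally, $\nu\le\kappa$ always holds, and $\nu+1\le\kappa$ holds when some period is even. So (1) gives the bound in (3). ∎

**Theorem 1 (Common input criterion).** *Assume (A1) and (A2). For every generic realization,*
$$\mathcal W=\{X\in\mathbb S^n:\ X_{ik}=0\text{ unless some input reaches both }i\text{ and }k\}.$$
*In particular, the pattern is structurally Gramian controllable if and only if every two nodes, equal or not, are reached from a common input.*

*Proof.* The vector $e^{At}b_j$ is supported on the nodes reached by input $j$. This gives the inclusion $\subset$.

By Lemmas 2 and 3, the matrices $w_\lambda\odot w_\mu$ form an eigenbasis of $\mathcal L^*$ with distinct eigenvalues. The complexified annihilator of $\mathcal W$ is invariant under $\mathcal L^*$. It is therefore spanned by the $w_\lambda\odot w_\mu$ for which $(w_\lambda^\top b_j)(w_\mu^\top b_j)=0$ for all $j$.

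By Lemma 2, $\dim\mathcal W$ is thus the number of unordered pairs $\{\lambda,\mu\}$, with $\lambda=\mu$ allowed, whose components are reached from a common input. Under (A1), each component has as many nonzero eigenvalues as nodes. So the two spaces have the same dimension. ∎

The exactness theorem of Ohtsuka et al. (2022) uses the functions
$$q_j(t)=b_j^\top e^{A^\top(T-t)}Pe^{A(T-t)}b_j,$$
where $P$ is the gradient of the metric at the optimum. Its hypothesis can now be guaranteed without knowing the optimum, as long as $P\ne0$.

**Corollary 1.** *For a generic realization, the following are equivalent.*

1. *For every nonzero $P\in\mathbb S^n$, all $q_j$ and all $q_i-q_j$ with $i\ne j$ are nonconstant.*
2. *(A1) and (A2) hold, and every input reaches every node.*

*Proof.* If (A1) or (A2) fails, then $\kappa>0$, and a real nonzero $P\in E_0$ makes every $q_j$ constant. If input $j$ misses node $i$, then $P=e_ie_i^\top$ gives $q_j=0$.

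Conversely, assume (2). Take the $w_\lambda$ algebraic over $\mathbb K(a)$, and expand $P=\sum c_{\lambda\mu}\,w_\lambda\odot w_\mu$. Then
$$q_j(t)=2\sum c_{\lambda\mu}(w_\lambda^\top b_j)(w_\mu^\top b_j)\,e^{(\lambda+\mu)(T-t)}.$$
The exponents are distinct and nonzero by Lemma 3. The products $(w_\lambda^\top b_j)(w_\mu^\top b_j)$ are nonzero by Lemma 2. They differ for different $j$, being nonzero quadratic forms in disjoint sets of independent parameters. This gives (1). ∎

The next theorem needs neither assumption.

**Theorem 2 (Number of inputs).** *Consider any directed graph.*

1. *If all entries of $B$ are free, the pattern is structurally Gramian controllable if and only if $p\ge\max\{1,\kappa\}$.*
2. *A pattern with $p=1$ is structurally Gramian controllable if and only if it is structurally controllable in the sense of Lin and $n_{\rm odd}\ge n-2$.*

*Proof.* (1) Fix a generic $A$. Condition (2) requires $p\ge\dim E_\sigma$. Conversely, the functionals $P\mapsto b^\top Pb$ with $b\in\mathbb R^n$ span the dual of $E_\sigma$. So if $p\ge\dim E_\sigma$, condition (2) holds for all $B$ outside a proper algebraic set. There are finitely many eigenvalues, and the largest of the dimensions is $\max\{1,\kappa\}$ by Lemma 4.

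(2) Take a generic realization $(A,b)$. If it is uncontrollable, some eigenvector $w$ of $A^\top$ has $w^\top b=0$, and $w\odot w$ violates (2).

Suppose that it is controllable. Then $\nu\le1$, the eigenvalue zero has multiplicity $n-n_{\rm odd}-n_{\rm even}$, and $n_{\rm even}$ is even. So (5) becomes $\kappa=\lceil(n-n_{\rm odd})/2\rceil$. If $\kappa>1$, condition (2) fails at $\sigma=0$. If $\kappa\le1$, each nonzero $E_\sigma$ is a line, and is therefore spanned by a product $w\odot w'$ of eigenvectors of $A^\top$. Controllability gives $(w^\top b)(w'^\top b)\ne0$, so (2) holds. ∎

For example, one input controls the state of a directed path on $n$ nodes, but its Gramian needs $\lceil n/2\rceil$ inputs.

**Theorem 3 (Number of control nodes).** *Let the graph be strongly connected and satisfy (A1). If its period is odd, any single control node gives structural Gramian controllability. If its period is even, the least number of control nodes that does so is $n/2$.*

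*Proof.* The odd case follows from Theorem 1. In the even case $\kappa=n/2$, which gives the lower bound.

For the upper bound, fix a cover by disjoint cycles. All of them have even length. Let $S$ contain $\ell/2$ consecutive nodes from each cycle of length $\ell$. For generic $A$ and $\sigma\ne0$, condition (2) holds by Lemmas 2 and 4.

At $\sigma=0$, we need the equations $\mathcal L^*(P)=0$ and $P_{jj}=0$ for $j\in S$ to force $P=0$. This is a rank condition, so it suffices to verify it for one realization. Take generic weights on the cover and zero weights elsewhere. By Lemma 4 for this smaller graph, $E_0$ has a basis of matrices $w_\lambda\odot w_{-\lambda}$, each supported on one cycle.

Number the nodes of a cycle $0,1,\dots$ in the direction of its edges, starting at its first node in $S$. After scaling, $(w_\lambda)_k=c_k\lambda^k$, with $c_k\ne0$ independent of $\lambda$. The $k$-th diagonal entry of $w_\lambda\odot w_{-\lambda}$ is then $2c_k^2(-\lambda^2)^k$. For $0\le k<\ell/2$, these entries form a scaled Vandermonde matrix in the $\ell/2$ distinct numbers $-\lambda^2$. Hence $P=0$. ∎

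### 3.3 Encoding and equivalence

We now show that conserved quadratic forms can encode any symbolic determinant. The difficulty is that a pattern has no repeated parameters. The next lemma produces repetitions by using the same vector in several rank-one matrices.

**Lemma 5.** *From an instance $M$ of Problem 2 one can construct, in polynomial time:*

- *disjoint finite sets $\mathcal I$ and $\mathcal J$;*
- *a family $\mathcal F$ of vectors in $\mathbb R^{\mathcal I}$ or $\mathbb R^{\mathcal J}$, specified by their supports;*
- *a list of $|\mathcal I||\mathcal J|$ distinct pairs $(\xi,\eta)\in\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal J}$, called tests. In each test, one member is a coordinate vector, and the other is a coordinate vector or belongs to $\mathcal F$.*

*If the nonzero entries in $\mathcal F$ are algebraically independent, the matrices $\xi\eta^\top$ form a basis of $\mathbb R^{\mathcal I\times\mathcal J}$ if and only if $\det M\ne0$.*

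*Proof.* We may assume that $M\ne0$. Let $R$ and $S$ be its sets of rows and columns, $X$ its set of indeterminates, and $F$ its set of nonzero positions. Let $F'=\{f':f\in F\}$ be a copy of $F$, and put
$$\mathcal I=R\sqcup S\sqcup F,\qquad \mathcal J=\{*\}\sqcup X\sqcup F'.$$
Below, $f=(i,k)\in F$ denotes a position with entry $M_{ik}=x$. The family $\mathcal F$ consists of:

- $g\in\mathbb R^{\mathcal I}$ with support $R\cup S$;
- $g_f\in\mathbb R^{\mathcal I}$ with support $\{k,f\}$, for each $f\in F$;
- $h\in\mathbb R^{\mathcal J}$ with support $X\cup F'$;
- $h_x\in\mathbb R^{\mathcal J}$ with support $\{*,x\}$, for each $x\in X$.

Call the following cells of $\mathcal I\times\mathcal J$ *live*: the cell $(k,*)$ for each $k\in S$, and the five cells
$$(f,*),\quad(f,x),\quad(f,f'),\quad(k,f'),\quad(i,f')$$
for each $f\in F$. The tests are $(e_\rho,e_\tau)$ for each cell $(\rho,\tau)$ that is not live, $(e_i,h)$ for each $i\in R$, and
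$$(g_f,e_*),\quad(e_f,h_x),\quad(e_f,h),\quad(g_f,e_{f'}),\quad(g,e_{f'})$$
for each $f\in F$. Since $|R|=|S|$, there are $|\mathcal I||\mathcal J|$ tests.

We solve the equations $\xi^\top Z\eta=0$ for $Z\in\mathbb R^{\mathcal I\times\mathcal J}$. The first kind of test makes $Z$ vanish outside the live cells. The five tests of $f$ then read
$$\begin{aligned}
g_f(k)Z_{k*}+g_f(f)Z_{f*}&=0,\\
h_x(*)Z_{f*}+h_x(x)Z_{fx}&=0,\\
h(x)Z_{fx}+h(f')Z_{ff'}&=0,\\
g_f(k)Z_{kf'}+g_f(f)Z_{ff'}&=0,\\
g(k)Z_{kf'}+g(i)Z_{if'}&=0.
\end{aligned}$$
They determine the five cells of $f$ uniquely from $Z_{k*}$.

Put $\theta_x=h(x)h_x(*)/h_x(x)$ and $y_k=g(k)Z_{k*}$. The second and third equations give $h(f')Z_{ff'}=\theta_xZ_{f*}$. The first and fourth have the same coefficients, so $h(f')Z_{kf'}=\theta_xZ_{k*}$. The fifth then gives
$$g(i)\,h(f')\,Z_{if'}=-\theta_x\,y_k.$$
Therefore the remaining tests $(e_i,h)$ say exactly that $M(\theta)y=0$. The $\theta_x$ are algebraically independent. So $Z=0$ is the only solution if and only if $\det M\ne0$. ∎

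We can now prove the main theorem. It shows that neither assumption of Theorem 1 simplifies the decision problem on its own.

**Theorem 4 (Equivalence).** *Problems 1 and 2 reduce to each other by deterministic polynomial-time many-one reductions. This remains true if Problem 1 is restricted to either of the following classes.*

- *(a) The graph is strongly connected with period one, and $B=I_n$ up to column scaling. In this class (A2) holds.*
- *(b) The graph has a Hamiltonian cycle. In this class (A1) holds.*

*Proof.* **From Problem 1 to Problem 2.** Regard the $N$ entries of a symmetric $P$ as unknowns and the free entries of $(A,B)$ as indeterminates. The pattern is structurally Gramian controllable exactly when the forms $b_j^\top(\mathcal L^*)^k(P)\,b_j$, for $k<N$ and $j\le p$, have rank $N$. Equivalently, $N$ linear combinations of these forms, with new indeterminates as coefficients, are independent. These combinations can be computed by polynomially many of the operations in Remark 1, which gives the reduction.

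For the two converse reductions, apply Lemma 5 to a given $M$.

**From Problem 2 to class (a).** Start with one *base node* for each element of $\mathcal I\cup\mathcal J$. It represents the corresponding coordinate vector. Then add *derived nodes* in the following order, each with a set of earlier nodes as parents:

1. one for each two-element subset of $\mathcal I$ and each two-element subset of $\mathcal J$, whose parents are that subset;
2. one representing each vector of $\mathcal F$, whose parents are its support;
3. one for each test, whose parents are the two nodes that represent its members.

For each derived node $j$, add a node $\hat\jmath$ with a self-loop. Join $\hat\jmath$ by edges in both directions to $j$ and to each parent of $j$. The graph is strongly connected and has period one. If there are $m$ derived nodes, then $n=|\mathcal I|+|\mathcal J|+2m$. Let $A$ be generic and $B=I_n$.

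For an eigenvalue $\sigma\ne0$, Lemma 4 shows that each nonzero element of $E_\sigma$ has the form $w_\lambda\odot w'$ with $\lambda\in\Lambda$ and $w'\ne0$. By Lemma 2, $w_\lambda$ has no zero entry. So this matrix has a nonzero diagonal entry, and (2) holds. Only $\sigma=0$ remains.

We solve $w^\top A=0$. The columns of the derived nodes, taken in reverse order, give $w_{\hat\jmath}=0$ for all $j$. The equations for the base columns then hold automatically. The column of $\hat\jmath$ gives
$$w_j=-\sum_{k\text{ parent of }j}\frac{A_{k\hat\jmath}}{A_{j\hat\jmath}}\,w_k, \tag{6}$$
and all the ratios that occur in (6) are algebraically independent. The base coordinates are free, so $\dim\ker A^\top=n-2m$.

The cycles $j\to\hat\jmath\to j$ are disjoint and cover $2m$ nodes. By Lemma 2, $A$ has at least $2m$ nonzero eigenvalues, and hence $U=\ker A^\top$. Let $\Gamma$ be the basis matrix of this kernel whose base rows form the identity. Lemma 4 gives
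$$E_0=\{\Gamma Q\Gamma^\top:\ Q=Q^\top\}.$$
If $\gamma_j^\top$ is row $j$ of $\Gamma$, the equations in (2) are $\gamma_j^\top Q\gamma_j=0$. The rows obey (6), and the rows of the nodes $\hat\jmath$ vanish.

The base nodes and the nodes of type 1 force the $\mathcal I\times\mathcal I$ and $\mathcal J\times\mathcal J$ blocks of $Q$ to vanish. Let $Z$ be the $\mathcal I\times\mathcal J$ block. The rows of the nodes of type 2 realize $\mathcal F$ with algebraically independent entries, and they impose no further condition. The node of a test $(\xi,\eta)$ imposes $\xi^\top Z\eta=0$. By Lemma 5, condition (2) holds at $\sigma=0$ if and only if $\det M\ne0$.

**From Problem 2 to class (b).** Number the elements of $\mathcal I\sqcup\mathcal J\sqcup\mathcal F$ as $1,\dots,L$, with those of $\mathcal F$ last. Give element $l$ the position
$$s_l=4(l+2Ll^2).$$
The sum $s_l+s_{l'}$ determines $l+l'$ and $l^2+l'^2$, and hence the unordered pair $\{l,l'\}$.

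Take $n=2s_L+4$ nodes, labelled $0,\dots,n-1$, with the Hamiltonian cycle $j\to j-1$ modulo $n$. For each $\phi\in\mathcal F$ and each $\rho$ in its support, add a chord $s_\phi+1\to s_\rho$. Every edge changes parity, so the period is even. For generic $A$, Lemma 4 shows that the $n/2$ matrices $w_\lambda\odot w_{-\lambda}$ form a basis of $E_0$.

Put $c_j=\prod_{i=1}^jA_{i-1,i}$. Solving the eigenvector equations at nodes $1,\dots,n-1$ in turn gives $(w_\lambda)_j=c_j\pi_j(1/\lambda)$, after scaling. Here $\pi_0=1$ and $\pi_j(z)=z\pi_{j-1}(z)$, except that
$$\pi_{s_\phi+1}(z)=z\Big(\pi_{s_\phi}(z)+\sum_\rho\phi(\rho)z^{s_\rho}\Big),\qquad \phi(\rho)=\frac{A_{s_\rho,s_\phi+1}\,c_{s_\rho}}{c_{s_\phi+1}}. \tag{7}$$
We have used $\pi_j=z^j$ for all $j$ below the first node that starts a chord. The numbers $\phi(\rho)$ are algebraically independent, and we take them as the entries of $\mathcal F$.

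Each $\pi_j$ has degree $j$ and the parity of $j$. So for $j\equiv k\pmod2$,
$$(w_\lambda\odot w_{-\lambda})_{jk}=2(-1)^jc_jc_k\,(\pi_j\pi_k)(1/\lambda). \tag{8}$$
An even polynomial of degree less than $n$ is determined by its values at $n/2$ points with distinct squares. Consider any set of pairs $\{j,k\}$ of equal parity with $j+k<n$. By (8), the functionals $P\mapsto P_{jk}$ are independent on $E_0$ exactly when the polynomials $\pi_j\pi_k$ are independent.

We define such a set $\Pi$ of pairs.

- For a test with members $e_\rho$ and $e_\tau$, include $\{s_\rho,s_\tau\}$.
- For a test with members $\phi\in\mathcal F$ and $e_\tau$, include $\{s_\phi,s_\tau\}$ and $\{s_\phi+1,s_\tau-1\}$.
- Include $\{j,j\}$ for every node $j$ used above.

All these pairs satisfy $j+k\le2s_L+2<n$. By (7),
$$\pi_{s_\phi+1}\pi_{s_\tau-1}-\pi_{s_\phi}\pi_{s_\tau}=\sum_\rho\phi(\rho)z^{s_\rho+s_\tau}.$$
After these subtractions, the polynomials of $\Pi$ fall into two groups. The first consists of the images of the matrices $\xi\eta^\top$ under the injective linear map $e_\rho e_\tau^\top\mapsto z^{s_\rho+s_\tau}$, for $\rho\in\mathcal I$ and $\tau\in\mathcal J$. The second consists of the products $\pi_{s_\phi}\pi_{s_\tau}$ and the squares. Their degrees have the forms
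$$s_\phi+s_\tau,\qquad 2s_l,\qquad 2s_\tau-2,\qquad 2s_\phi+2.$$
These degrees differ from each other and from all the exponents $s_\rho+s_\tau$ of the first group. For the multiples of $4$ this follows from the choice of positions, and the last two kinds are $6$ and $2$ modulo $8$.

The second group is therefore independent modulo the span of the monomials $z^{s_\rho+s_\tau}$. By Lemma 5, the functionals $P_{jk}$ with $\{j,k\}\in\Pi$ are independent on $E_0$ if and only if $\det M\ne0$. The first group has $|\mathcal I||\mathcal J|$ members, so we have also exhibited $|\Pi|$ distinct even degrees below $n$. Hence $|\Pi|\le n/2$.

Finally, take one input with support $\{j,k\}$ for each pair in $\Pi$, and $n/2-|\Pi|$ further inputs with full support. Since $\Pi$ contains the required diagonal pairs, the functionals $b^\top Pb$ of the first $|\Pi|$ inputs generically have the same span as the $P_{jk}$.

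If $\det M=0$, the $n/2$ input functionals are dependent on the $n/2$-dimensional space $E_0$. So (2) fails at every generic realization. If $\det M\ne0$, the inputs with full support can be chosen to complete the first $|\Pi|$ functionals to a basis of the dual of $E_0$. Then (2) holds at $\sigma=0$. For $\sigma\ne0$ it holds by Lemmas 2 and 4, because $A$ is nonsingular and the graph is strongly connected.

Both constructions take polynomial time, and the theorem follows. ∎

**Remark 2.** Problem 1 can be solved in randomized polynomial time by substituting random integers for the free entries. Theorem 4 concerns deterministic criteria. Kabanets and Impagliazzo (2004) proved the following: if identically vanishing symbolic determinants can be recognized in nondeterministic polynomial time, then either $\mathrm{NEXP}\not\subset\mathrm{P/poly}$ or the permanent has no arithmetic formulas of polynomial size. Lin's theorem provides both a polynomial-time test and short, efficiently verifiable certificates of failure. By Theorem 4, providing either for Problem 1 would prove this lower-bound statement, even in class (a), where the state equation is trivially controllable.

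## 4. Conclusion

For generic directed networks, the Lyapunov equation of node scheduling has a simple graph criterion under (A1) and (A2), that is, when no nonzero quadratic form is conserved. On any graph, the dimension of the space of conserved forms determines the least number of unrestricted inputs. Dropping either assumption makes the decision problem equivalent to symbolic determinant identity testing.

The results are qualitative and do not estimate the size of the set of attainable Gramians. They also require independent weights, so they do not cover symmetric or Laplacian weights. In the even-period case, Theorem 3 gives one smallest set of control nodes, and a description of all sufficient sets remains open.

## References

Chapman, A., Nabi-Abdolyousefi, M., and Mesbahi, M. (2014). Controllability and observability of network-of-networks via Cartesian products. *IEEE Trans. Automat. Control*, 59, 2668–2679.

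Corfmat, J.-P. and Morse, A.S. (1976). Structurally controllable and structurally canonical systems. *IEEE Trans. Automat. Control*, 21, 129–131.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards*, 71B, 241–245.

Hosoe, S. and Matsumoto, K. (1979). On the irreducibility condition in the structural controllability theorem. *IEEE Trans. Automat. Control*, 24, 963–966.

Ikeda, T. and Kashima, K. (2018). Sparsity-constrained controllability maximization with application to time-varying control node selection. *IEEE Control Syst. Lett.*, 2, 321–326.

Kabanets, V. and Impagliazzo, R. (2004). Derandomizing polynomial identity tests means proving circuit lower bounds. *Comput. Complexity*, 13, 1–46.

Lin, C.-T. (1974). Structural controllability. *IEEE Trans. Automat. Control*, 19, 201–208.

Liu, Y.-Y., Slotine, J.-J., and Barabási, A.-L. (2011). Controllability of complex networks. *Nature*, 473, 167–173.

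Ohtsuka, T., Ikeda, T., and Kashima, K. (2022). Matrix Pontryagin principle approach to controllability metrics maximization under sparsity constraints. arXiv:2203.12828.

Olshevsky, A. (2019). On a relaxation of time-varying actuator placement. arXiv:1912.09454.

Poljak, S. (1989). Maximum rank of powers of a matrix of a given pattern. *Proc. Amer. Math. Soc.*, 106, 1137–1144.

Sabbagh, R. and Georgiou, T.T. (2026). Isospectral steering. arXiv:2604.23895.

Shields, R.W. and Pearson, J.B. (1976). Structural controllability of multiinput linear systems. *IEEE Trans. Automat. Control*, 21, 203–212.

Valiant, L.G. (1979). Completeness classes in algebra. *Proc. 11th ACM Symposium on Theory of Computing*, 249–261.

Varando, G. and Hansen, N.R. (2020). Graphical continuous Lyapunov models. *Proc. 36th Conference on Uncertainty in Artificial Intelligence*.

Zeng, S., Waldherr, S., Ebenbauer, C., and Allgöwer, F. (2016). Ensemble observability of linear systems. *IEEE Trans. Automat. Control*, 61, 1452–1465.
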